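\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\osc}{\mathrm{osc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Regression from Dependent Observations on a Sampled Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Dikkala and Panageas showed that logistic regression with responses that interact on a network of $n$ nodes can be solved from one sample, with error $O(1/\sqrt n)$. Their estimator, like its later refinements, needs every response, every covariate and every edge. We remove this requirement. Each node is sampled with probability $p$, and we see only the sampled nodes and the edges among them. Under the original assumptions, and at every temperature, we recover the coefficients and the interaction strength in near-linear time with error $e^{O(1/\sqrt p)}/\sqrt n$. So the original rate holds for every constant $p$. We also determine what happens as $p\to0$. For $p=(\ln n)^{-a}$ the minimax error is $n^{-\min\{1/2,\,2/(a+2)\}+o(1)}$, and consistent estimation is possible if and only if $p=n^{-o(1)}$. If degrees are bounded by an even number $D$, the minimax error has exact order $\min\{1,(np^{D/2+2})^{-1/2}\}$. The estimators use Pad\'e approximation and inverse probability weighting. The lower bounds hide a change of parameter in the signs of the unseen edges.
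\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression relates binary responses $y_1,\dots,y_n\in\{\pm1\}$ to covariates $\vec x_1,\dots,\vec x_n\in\mathbb R^d$ through a coefficient vector $\theta$. When the responses belong to the members of a social network, they also influence one another. Daskalakis, Dikkala and Panageas~\cite{DDP19} model this with an interaction matrix $A$ and an interaction strength $\beta$:
\begin{equation}\label{eq:cond}
\Pr[y_i=\sigma_i\mid \vec y_{-i}]=\frac{1}{1+\exp\big(-2\sigma_i(\theta^\top\vec x_i+\beta\sum_{j}A_{ij}y_j)\big)} .
\end{equation}
Their main theorem for this model \cite[Theorem 3.1]{DDP19} assumes bounded parameters, a bounded and well-conditioned design, $\norm A_\infty\le1$ and $\norm A_F^2=\Omega(n)$. It states that maximum pseudolikelihood recovers $(\theta,\beta)$ from a single draw of $\vec y$ with error $O_d(1/\sqrt n)$, in $O(\ln n)$ gradient steps.

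That theorem requires a census of the network. Network data more often come from a survey, which reaches some of the individuals and records only the ties among them~\cite{CL16}. With independent responses this would merely shrink the sample. With dependent responses it changes the model, because the individuals who were missed still act on those who were reached. For example, let $A$ be a perfect matching and let every covariate equal $1$. A node whose partner was missed looks isolated, but its mean response is
\[
\tanh\theta\cdot\frac{1+\tanh\beta}{1+\tanh\beta\tanh^2\theta}
\]
and not $\tanh\theta$. Hence pseudolikelihood on the surveyed subnetwork is inconsistent. Keeping only the nodes with fully surveyed neighborhoods is not a general remedy. The data do not say which nodes these are, and there may be none.

\subsection{Modeling the Sample}

We keep the model and the assumptions of \cite{DDP19}, and reduce what is observed.
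\begin{itemize}
\item One vector $\vec y$ is drawn from \eqref{eq:cond} on the whole network.
\item Each node joins a set $S$ with known probability $p$, independently of the other nodes and of $\vec y$.
\item We observe $S$, the pairs $(\vec x_i,y_i)_{i\in S}$ and the weights $(A_{ij})_{i,j\in S}$, and we know $n$. We do not observe the other responses, the other covariates, any edge leaving $S$, or the degrees of the sampled nodes.
\end{itemize}
The case $p=1$ is the setting of \cite{DDP19}. Let $R(n,p)$ be the minimax expected $\ell_2$ error for $(\theta,\beta)$. Our estimators are analyzed in Theorems~\ref{thm:main} and~\ref{thm:degree}, and shown to be optimal in Theorems~\ref{thm:minimax} and~\ref{thm:minimaxD}. The results are as follows.
\begin{itemize}
\item \emph{Any constant fraction of the network suffices for the rate $1/\sqrt n$.} More precisely, $R(n,p)$ is of order $e^{\Theta(1/\sqrt p)}/\sqrt n$, for all $p$ down to the order of $(\ln\ln n/\ln n)^2$.
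\item \emph{Below this point the exponent changes.} For $p=(\ln n)^{-a}$,
\[
R(n,p)=n^{-\min\left\{\frac12,\ \frac{2}{a+2}\right\}+o(1)} .
\]
Moreover, $R(n,p)\to0$ if and only if $p=n^{-o(1)}$.
\item \emph{With bounded degrees, about half of a neighborhood is enough.} If all degrees are at most an even number $D$, the minimax error is of order $\min\{1,(np^{D/2+2})^{-1/2}\}$. For comparison, a $D$-regular graph has on average only $np^{D+1}$ nodes that are sampled together with all their neighbors.
\end{itemize}
The estimators run in $O(\ln n)$ projected steps. They need no high-temperature or mixing condition, and no random model for the network or the covariates.

\paragraph{Proof Overview:} Write $m_i=\sum_jA_{ij}y_j$. The variable $y_ie^{-y_i(\theta^\top\vec x_i+\beta m_i)}$ has conditional mean zero at the true parameters. This is the interaction screening identity of Vuffray, Misra, Lokhov and Chertkov~\cite{VMLC16}. The variable is a product over the neighbors of $i$, so inverse probability weighting estimates it without bias, as Goel, Kane and Klivans observed~\cite{GKK19}. We show that the terms involving $j$ neighbors, averaged over the network, have standard deviation about $(C/\sqrt p)^j/(j!\sqrt n)$. Summing over $j$ gives the factor $e^{O(1/\sqrt p)}$.

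For smaller $p$ the terms of high order must be dropped. Cutting the exponential series at order $r$ leaves a bias of about $1/r!$, which is not optimal. The identity, however, survives multiplication by any function of $\vec y_{-i}$, so only a \emph{ratio} of two polynomials has to approximate the exponential. The Pad\'e approximant reduces the bias to about $1/(2r)!$ at the same variance.

For the lower bounds we draw the signs of the edges at random, jointly with the responses. We then reweight the law of the signs so that it imitates a change of parameter \emph{exactly}, unless many nearby nodes are sampled together. The reweighting comes from the majority function in the general case, and from the cycle space of a graph of large girth in the bounded-degree case.

\paragraph{Other Related Work:} Single-sample estimation of Ising models on general graphs was developed in \cite{Cha07,BM18,GM20}. The theorem of \cite{DDP19} has since been extended in several directions. Kandiros et al.~\cite{KDDGD21} drop the lower bound on $\norm A_F$ and obtain squared error $O(d\ln n/\norm A_F^2)$. Mukherjee et al.~\cite{MNHBM24} treat sparse high-dimensional coefficients. Higher-order interactions are studied in \cite{DDP20,MB26}, structured families of interaction matrices in \cite{DDDK21}, and spin glasses in \cite{CSW24}. All of these works observe the whole response vector. Our improvement is in a different direction: like \cite{DDP19}, we keep $d$ fixed and $\norm A_F^2=\Omega(n)$. We know of no earlier consistent estimator under these assumptions for any fixed $p<1$.

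The closest work in technique is \cite{GKK19}, which learns an Ising model from many independent samples with entries missing at random. There the missing set is redrawn for each sample, so every node is eventually seen. Jayakumar et al.~\cite{JSVLM26} approximate the screening gradient by polynomials in order to learn from low-order moments, again with many samples. Bias caused by sampling a network is studied in \cite{CL16,SR13}. Inverse probability weighting is due to Horvitz and Thompson~\cite{HT52}, and its optimality for subgraph counts is studied in \cite{KW18}. Pairing a polynomial estimator with moment-matching priors is a familiar plan in functional estimation; see e.g.~\cite{WY16}. The joint law of signs and responses from which our priors start is Nishimori's~\cite{Nis01}.

\section{Preliminaries}
\label{sec:prelim}

Let $X$ be the matrix with rows $\vec x_i^\top$. We write $\norm A_\infty$ for the largest absolute row sum of $A$; for symmetric $A$ it bounds the spectral norm. We put
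\[
\gamma=(\theta,\beta),\qquad m_i=\sum_jA_{ij}y_j,\qquad \vec z_i=(\vec x_i,m_i)\in\mathbb R^{d+1},
\]
and $\gamma_0$ denotes the true parameter. For a vector $u$ and an index set $T$, let $u_T=\prod_{i\in T}u_i$. For a function $g$ on $\{\pm1\}^n$, let $\osc_l(g)$ be the largest change in $g$ caused by flipping coordinate $l$.

Table~\ref{table:assumptions} lists the assumptions, which are those of \cite[Theorem 3.1]{DDP19}. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,M,\Theta,B,\kappa$, and on $D$ in statements about bounded degree. They never depend on $n$, $p$ or the orders $r,s$ used below.

\begin{table}[ht]
\centering
\caption{Conditions on the full, partly unobserved, instance.}
\label{table:assumptions}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
\textbf{Object}&\textbf{Condition}\\\hline
$\gamma_0=(\theta_0,\beta_0)$& lies in $\BB=[-\Theta,\Theta]^d\times[-B,B]$\\\hline
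$X$& $\vec x_i\in[-M,M]^d$ and $\lambda_{\min}(X^\top X/n)\ge\kappa$\\\hline
$A$& symmetric, zero diagonal, $\norm A_\infty\le1$ and $\norm A_F^2\ge\kappa n$\\\hline
\end{tabular}
\end{table}

\subsection{Some Useful Lemmas from Literature}

The first lemma is a form of the variance bound used in \cite{Cha07,DDP19}.

\begin{lemma}[Conditionally Centered Sums]\label{lem:centered}
Let $g_1,\dots,g_n$ be functions of a random $\vec y\in\{\pm1\}^n$ with $\E[g_i\mid\vec y_{-i}]=0$, $|g_i|\le L$ and $\sum_l\osc_l(g_i)\le L$ for all $i$. Then $\E(\sum_ig_i)^2\le L^2n$.
\end{lemma}
\begin{proof}
Let $g_l^{(i)}$ be $g_l$ with $y_i$ set to $1$. It is a function of $\vec y_{-i}$, so $\E[g_ig_l]=\E[g_i(g_l-g_l^{(i)})]\le L\,\osc_i(g_l)$. Sum over $i$ and then over $l$.
\end{proof}

\begin{lemma}[Suprema over a Box]\label{lem:sup}
If $F$ is a random smooth real function on $\BB$, then
\[
\E\sup_{\BB}|F|\le C\max_{\alpha\in\{0,1\}^{d+1}}\ \sup_{\gamma\in\BB}\ \E|\partial^\alpha F(\gamma)| .
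\]
\end{lemma}
\begin{proof}
On an interval $I$ we have $\sup_I|f|\le|I|^{-1}\int_I|f|+\int_I|f'|$. Apply this in each coordinate in turn and take expectations.
\end{proof}

\begin{lemma}[Le Cam's Method; see \cite{Tsy09}]\label{lem:lecam}
Take parameters $\gamma,\gamma'$, each with its own prior on $(A,X)$, and let $P,P'$ be the resulting laws of the data. If $\mathrm{KL}(P\|P')\le1/2$, then every estimator has expected error at least $\norm{\gamma-\gamma'}_2/4$ on some instance in the support of the priors.
\end{lemma}
\begin{proof}
The two average errors sum to at least $\norm{\gamma-\gamma'}_2(1-\mathrm{TV}(P,P'))$, and $\mathrm{TV}(P,P')\le1/2$ by Pinsker's inequality.
\end{proof}

We also use that $\mathrm{KL}\le\chi^2$, that revealing more data cannot decrease $\mathrm{KL}$, and two facts about graphs.

\begin{lemma}[Cuts and Cycles; see \cite{GR01}]\label{lem:graph}
A \emph{cut} is the set of edges leaving some set of vertices. An edge set is \emph{even} if every vertex has even degree in it.
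\begin{enumerate}
\item In a finite connected vertex-transitive graph of degree $D$, every nonempty cut has at least $D$ edges.
\item An edge set is a cut if and only if it meets every even set in an even number of edges.
\end{enumerate}
\end{lemma}

\section{Logistic Regression on a Sampled Network}
\label{sec:upper}

\subsection{Our Model}

The joint law with conditionals \eqref{eq:cond} is the Ising model
\begin{equation}\label{eq:model}
\Pr[\vec y=\sigma]\propto\exp\Big(\sum_i(\theta_0^\top\vec x_i)\sigma_i+\frac{\beta_0}2\sigma^\top A\sigma\Big).
\end{equation}
Let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli$(p)$ variables, independent of $\vec y$, and let $S=\{i:\zeta_i=1\}$. An estimator may use $n$, $p$, the constants of Table~\ref{table:assumptions}, and the data $\big(S,(\vec x_i,y_i)_{i\in S},(A_{ij})_{i,j\in S}\big)$.

\begin{theorem}[Logistic Regression on a Sampled Network]\label{thm:main}
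Assume the conditions of Table~\ref{table:assumptions}, and put $K=4\max\{1,B\}$. For every $p\in(0,1]$ and every integer $r\ge1$, the algorithm of Section~\ref{sec:algorithm} with the Pad\'e kernel of order $r$ returns $\hat\gamma=(\hat\theta,\hat\beta)$ with
\begin{equation}\label{eq:main}
\E\norm{\hat\gamma-\gamma_0}_2\le\frac{CB^{2r}}{(2r)!}+\frac{C}{p\sqrt n}\sum_{j=0}^r\frac{(K/\sqrt p)^j}{j!}.
\end{equation}
In particular, the choice $r=\lceil\ln n\rceil$ gives
\begin{equation}\label{eq:rootn}
\E\norm{\hat\gamma-\gamma_0}_2\le\frac{Ce^{C/\sqrt p}}{\sqrt n}.
\end{equation}
The algorithm spends $O(r^2)$ arithmetic operations per observed node and edge, and then makes $O(\ln n)$ iterations of cost $O((d+r)|S|)$ each.
\end{theorem}

\begin{theorem}[Bounded Degree]\label{thm:degree}
Assume in addition that each row of $A$ has at most $D$ nonzero entries, where $D$ is even and known. The same algorithm with the split kernel satisfies
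\[
\E\norm{\hat\gamma-\gamma_0}_2\le C\big(np^{D/2+2}\big)^{-1/2}.
\]
\end{theorem}

\begin{remark}[Comparison with Complete Observation]
By Markov's inequality, \eqref{eq:rootn} gives error $O_d(1/\sqrt n)$ with probability $1-\delta$, for all constants $p,\delta>0$. The guarantee of \cite[Theorem 3.1]{DDP19} is this statement for $p=1$, obtained there with a different estimator.
\end{remark}

\subsection{Technical Overview}

We define a function $G(\gamma)$ of the full data and an unbiased estimate $\hat G(\gamma)$ of it that uses only the sample. We then prove three facts.
\begin{itemize}
\item $G(\gamma)$ is uniformly close to $H(\gamma)(\gamma-\gamma_0)$ for a symmetric matrix $H(\gamma)$ (Lemma~\ref{lem:population}).
\item $\hat G$ is uniformly close to $G$ (Lemma~\ref{lem:sampling}).
\item With high probability $H(\gamma)$ is well conditioned for all $\gamma$ (Lemma~\ref{lem:gram}).
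\end{itemize}
Steps along $-\hat G$ therefore contract toward $\gamma_0$, up to the two errors. This holds even though $\hat G$ need not be the gradient of any function.

\subsection{The Estimating Function}

A \emph{kernel} is a symmetric function $\Phi(\vec t)$ of a finite list of reals that ignores zero entries. We use two kernels.
\begin{itemize}
\item The \emph{Pad\'e kernel} of order $r$ is $\Phi(\vec t)=q(\sum_lt_l)$, where
\[
q(t)=\sum_{j=0}^rq_jt^j,\qquad q_j=\binom rj\frac{2^j(2r-j)!}{(2r)!}=\frac1{j!}\prod_{k=0}^{j-1}\frac{2r-2k}{2r-k}.
\]
The ratio $q(t)/q(-t)$ is the classical diagonal Pad\'e approximant of $e^{2t}$.
\item The \emph{split kernel} is defined on lists with at most $D$ nonzero entries. Add or delete zeros until the length is $D$, and let $\Phi(\vec t)$ be the average of $\exp(2\sum_{l\in T}t_l)$ over all $T\subseteq[D]$ with $|T|=D/2$.
\end{itemize}
Let $w$ and $\psi$ be the even and odd parts of $e^{-\sum_lt_l}\Phi(\vec t)$ under $\vec t\mapsto-\vec t$, so that
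\begin{equation}\label{eq:split}
\Phi(\vec t)=e^{\sum_lt_l}\big(w(\vec t)+\psi(\vec t)\big).
\end{equation}

\begin{lemma}[The Odd Part Is Small]\label{lem:kernel}
Let $\norm{\vec t}_1\le B$.
\begin{enumerate}
\item There is $r_0=r_0(B)$ such that the Pad\'e kernel of any order $r\ge r_0$ has $1/2\le w\le C$ and $|\psi|\le\epsilon_\Phi:=CB^{2r}/(2r)!$. As a function of $\sum_lt_l$, its $w$ has first and second derivatives bounded by $C$.
\item The split kernel has $1\le w\le C$ and $\psi=0$. For this kernel we set $\epsilon_\Phi=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $0\le q_j\le1/j!$, and $q_j\to1/j!$ as $r\to\infty$. So $q,q',q''$ are bounded by $e^B$ on $[-B,B]$, and $q(t)\to e^t$ uniformly there. This gives the claims on $w$. Substituting $u=t+v$ and expanding $v^r(v+2t)^r$ shows that
\[
\frac1{(2r)!}\int_t^\infty(u^2-t^2)^re^{-u}\,du=e^{-t}q(t).
\]
Subtracting the same identity at $-t$, we get
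\[
|e^{-t}q(t)-e^tq(-t)|=\frac1{(2r)!}\Big|\int_{-t}^t(u^2-t^2)^re^{-u}\,du\Big|\le\frac{2e^BB^{2r+1}}{(2r)!}.
\]
For the split kernel, pair each $T$ with its complement. Then $e^{-\sum_lt_l}\Phi(\vec t)$ is the average of $\cosh(\sum_{l\in T}t_l-\sum_{l\notin T}t_l)$, which is even and lies in $[1,\cosh B]$.
\end{proof}

The algorithm always returns a point of $\BB$, so \eqref{eq:main} holds for $r<r_0$ once $C$ is large. From now on $r\ge r_0$.

Put $a_{il}=A_{il}y_l$. For $V\subseteq[n]\setminus\{i\}$, let $m_i(V)=\sum_{l\in V}a_{il}$ and
\[
g_i(\gamma;V)=-y_ie^{-y_i\theta^\top\vec x_i}\;\Phi\big((-y_i\beta a_{il})_{l\in V}\big)\;\big(\vec x_i,\,m_i(V)\big)\in\mathbb R^{d+1}.
\]
This is computable from the data whenever $V\cup\{i\}\subseteq S$. Its M\"obius coefficients are
\[
g_i^U(\gamma)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}g_i(\gamma;V).
\]
Define
\begin{equation}\label{eq:G}
G(\gamma)=\frac1n\sum_{i=1}^ng_i(\gamma;[n]\setminus\{i\}),\qquad
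\hat G(\gamma)=\frac1{np}\sum_{i\in S}\ \sum_{U\subseteq S\setminus\{i\}}p^{-|U|}g_i^U(\gamma).
\end{equation}
By M\"obius inversion, $\E[\hat G(\gamma)\mid\vec y]=G(\gamma)$.

For the Pad\'e kernel, $\hat G$ has a short form. The M\"obius coefficients of $V\mapsto e^{\lambda m_i(V)}$ are $\prod_{l\in U}(e^{\lambda a_{il}}-1)$. So if we define $\hat M_{i,j}$ by
\begin{equation}\label{eq:gen}
\sum_{j\ge0}\hat M_{i,j}\frac{\lambda^j}{j!}=\prod_{l}\Big(1+\frac{\zeta_l}p\big(e^{\lambda a_{il}}-1\big)\Big),
\end{equation}
then the inner sum in \eqref{eq:G} turns the power $m_i(V)^j$ into $\hat M_{i,j}$. Hence
\begin{equation}\label{eq:explicit}
\hat G(\gamma)=-\frac1{np}\sum_{i\in S}y_ie^{-y_i\theta^\top\vec x_i}\sum_{j=0}^rq_j(-y_i\beta)^j\big(\hat M_{i,j}\,\vec x_i,\ \hat M_{i,j+1}\big).
\end{equation}

\subsection{Consistency of the Estimating Equation}

Let $\Gamma=\frac1n\sum_i\vec z_i\vec z_i^\top$. Since $|m_i|\le1$, we always have $\Gamma\preceq CI$.

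\begin{lemma}\label{lem:population}
For either kernel there are symmetric matrices $H(\gamma)$, depending on $\vec y$, such that $c\,\Gamma\preceq H(\gamma)\preceq CI$ for all $\gamma\in\BB$ and
\[
\E\sup_{\gamma\in\BB}\norm{G(\gamma)-H(\gamma)(\gamma-\gamma_0)}_2\le C\big(\epsilon_\Phi+n^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $w_i=w((\beta a_{il})_{l\ne i})$, which does not depend on $y_i$. By \eqref{eq:split} and the evenness of $w$, the $i$-th summand of $G$ is within $C\epsilon_\Phi$ of
\[
\tilde g_i(\gamma)=-y_ie^{-y_i\gamma^\top\vec z_i}\,w_i\,\vec z_i .
\]
By \eqref{eq:cond},
\[
\bar g_i(\gamma):=\E[\tilde g_i(\gamma)\mid\vec y_{-i}]=\frac{\sinh((\gamma-\gamma_0)^\top\vec z_i)}{\cosh(\gamma_0^\top\vec z_i)}\,w_i\,\vec z_i=\omega_i\,\vec z_i\vec z_i^\top(\gamma-\gamma_0).
\]
Here $c\le\omega_i\le C$, by Lemma~\ref{lem:kernel} and because $\sinh(t)/t$ lies in $[1,C]$ for bounded $t$. Set $H(\gamma)=\frac1n\sum_i\omega_i\vec z_i\vec z_i^\top$.

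Fix $\gamma\in\BB$ and $\alpha\in\{0,1\}^{d+1}$. Each coordinate of $\partial^\alpha(\tilde g_i-\bar g_i)$ is bounded by $C$ and has conditional mean zero given $\vec y_{-i}$. For the Pad\'e kernel it is a function of $(y_i,m_i)$ that is $C$-Lipschitz in $m_i$, so its oscillations sum to at most $C(1+\sum_l|A_{il}|)\le C$. For the split kernel it depends on at most $D+1$ responses, so the same bound holds. Lemma~\ref{lem:centered} gives
\[
\E\Big\|\partial^\alpha\frac1n\sum_i(\tilde g_i-\bar g_i)\Big\|_2\le \frac C{\sqrt n},
\]
and Lemma~\ref{lem:sup} completes the proof.
\end{proof}

\subsection{Variance Bounds for the Sampling Error}

In this subsection $\vec y$ is fixed, and expectations are over $S$ only.

\begin{lemma}[Estimated Powers of the Local Field]\label{lem:powers}
For every $j\ge0$ and all $b_1,\dots,b_n\in[-1,1]$,
\[
\Big\|\sum_ib_i\Big(\frac{\zeta_i}p\hat M_{i,j}-m_i^j\Big)\Big\|_{L^2}\le2\sqrt{\frac{n(j+1)}p}\Big(\frac2{\sqrt p}\Big)^j .
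\]
\end{lemma}
\begin{proof}
Let $\xi_l=\zeta_l/p-1$. The products $\xi_U$ are orthogonal, and $\E\xi_U^2\le p^{-|U|}$. The $l$-th factor in \eqref{eq:gen} equals $e^{\lambda a_{il}}+\xi_l(e^{\lambda a_{il}}-1)$. Therefore $\hat M_{i,j}=\sum_Uh_i(U)\xi_U$, where $h_i(U)/j!$ is the coefficient of $\lambda^j$ in
\[
\prod_{l\in U}(e^{\lambda a_{il}}-1)\prod_{l\notin U}e^{\lambda a_{il}} .
\]
In particular $h_i(\emptyset)=m_i^j$, and $h_i(U)=0$ if $i\in U$ or $|U|>j$. The series $e^{\lambda a}-1$ is dominated coefficientwise by $\lambda|a|e^{\lambda|a|}$, and $\sum_l|a_{il}|\le1$. So for $|U|=s\le j$,
\[
|h_i(U)|\le\frac{j!}{(j-s)!}\,\pi_i(U),\qquad\text{where }\pi_i(U)=\prod_{l\in U}|A_{il}| .
\]
Expanding $(\sum_l|A_{il}|)^s\le1$ gives $\sum_{|U|=s}\pi_i(U)\le1/s!$. In particular each $\pi_i(U)\le1/|U|!$. If $|U|=s\ge1$, pick $l\in U$; by the symmetry of $A$,
\[
\sum_i\pi_i(U)=\sum_i|A_{il}|\,\pi_i(U\setminus\{l\})\le\frac1{(s-1)!}.
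\]
It follows that
\begin{equation}\label{eq:pi}
\sum_{|U|=s}\Big(\sum_i\pi_i(U)\Big)^2\le\frac{ns}{(s!)^2}\quad(s\ge1),\qquad
\sum_i\sum_{|U|=s}\pi_i(U)^2\le\frac n{(s!)^2}\quad(s\ge0).
\end{equation}

Since $\zeta_i/p=1+\xi_i$, the sum in the lemma is $\sum_{s=1}^jW_s+\sum_{s=0}^jW_s'$, where
\[
W_s=\sum_{|U|=s}\xi_U\sum_ib_ih_i(U),\qquad W_s'=\sum_i\sum_{|U|=s,\ i\notin U}b_ih_i(U)\,\xi_{U\cup\{i\}} .
\]
The first bound in \eqref{eq:pi} gives $\norm{W_s}_{L^2}\le\binom js\sqrt{ns}\,p^{-s/2}$. In $W_s'$, each set $U\cup\{i\}$ arises from at most $s+1$ pairs $(i,U)$. Cauchy--Schwarz and the second bound in \eqref{eq:pi} then give $\norm{W'_s}_{L^2}\le\binom js\sqrt{n(s+1)}\,p^{-(s+1)/2}$. The total is at most $2\sqrt{n(j+1)/p}\,(1+p^{-1/2})^j$.
\end{proof}

\begin{lemma}[Uniform Sampling Error]\label{lem:sampling}
For every $\vec y$,
\[
\E\sup_{\gamma\in\BB}\|\hat G(\gamma)-G(\gamma)\|_2\le
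\begin{cases}
\dfrac C{p\sqrt n}\displaystyle\sum_{j=0}^r\frac{(K/\sqrt p)^j}{j!}&\text{for the Pad\'e kernel},\\[3ex]
C\big(np^{D/2+2}\big)^{-1/2}&\text{for the split kernel}.
\end{cases}
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sup}, it suffices to bound the $L^2$ norm of one coordinate of $\partial^\alpha(\hat G-G)$ at a fixed $\gamma$.

For the Pad\'e kernel, \eqref{eq:explicit} shows that this coordinate has the form
\[
\frac1n\sum_{j=0}^r\sum_ib_{ij}\Big(\frac{\zeta_i}p\hat M_{i,j+e}-m_i^{j+e}\Big),\qquad e\in\{0,1\}.
\]
The $b_{ij}$ do not depend on $S$, and $|b_{ij}|\le C(j+1)\max\{1,B\}^j/j!$. Apply Lemma~\ref{lem:powers} for each $j$, and use $(j+2)^{3/2}\le C2^j$.

For the split kernel, assign the neighbors of $i$ to distinct positions in $[D]$. By symmetry, $\Phi((-y_i\beta a_{il})_{l\in V})$ is an average of terms that each depend only on which of at most $D/2$ given neighbors lie in $V$. Each summand of $m_i(V)$ involves one more neighbor. Hence $g_i^U=0$ unless $U$ is a set of at most $D/2+1$ neighbors of $i$. The remaining $\partial^\alpha g_i^U$ are bounded by $C$. So the contribution of node $i$ to $n\,\partial^\alpha\hat G$ is a bounded combination of boundedly many variables $\zeta_{U\cup\{i\}}/p^{|U|+1}$, and its second moment is at most $Cp^{-(D/2+2)}$. Contributions of nodes at graph distance more than $2$ are independent. The variance of their sum is thus at most $Cnp^{-(D/2+2)}$.
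\end{proof}

\subsection{Lower Bound on the Minimum Eigenvalue}

The next fact is the strong concavity step of \cite{DDP19}. We give a short direct proof.

\begin{lemma}\label{lem:gram}
With probability at least $1-C/n$, we have $\Gamma\succeq cI$.
\end{lemma}
\begin{proof}
Let $\bar y_j=\tanh(\gamma_0^\top\vec z_j)=\E[y_j\mid\vec y_{-j}]$, and define
\[
\vec e=\sum_j(y_j-\bar y_j)\Big((AX)_j,\ \sum_{l\ne j}(A^2)_{jl}y_l\Big)\in\mathbb R^{d+1},
\]
where $(AX)_j$ is the $j$-th row of $AX$. The entries of $AX$ are at most $M$ in absolute value and $\norm{A^2}_\infty\le1$. So Lemma~\ref{lem:centered} applies to each coordinate of $\vec e$, and $\E\norm{\vec e}_2^2\le Cn$.

Take any unit vector $(\vec u,b)\in\mathbb R^d\times\mathbb R$ and put $\vec v=X\vec u+bA\vec y$, so that $(\vec u,b)^\top\Gamma(\vec u,b)=\norm{\vec v}_2^2/n$. Then
\[
(\vec y-\bar{\vec y})^\top A\vec v=(\vec u,b)^\top\vec e+b\sum_j(A^2)_{jj}(1-y_j\bar y_j).
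\]
The left side is at most $2\sqrt n\norm{\vec v}_2$ in absolute value. The last sum is at least $(1-\tanh(dM\Theta+B))\norm A_F^2\ge cn$. Hence $|b|\le C(\norm{\vec v}_2/\sqrt n+\norm{\vec e}_2/n)$. Also $\sqrt{\kappa n}\norm{\vec u}_2\le\norm{X\vec u}_2\le\norm{\vec v}_2+|b|\sqrt n$. Together these give
\[
1\le\norm{\vec u}_2+|b|\le C_1\big(\norm{\vec v}_2/\sqrt n+\norm{\vec e}_2/n\big)
\]
for a constant $C_1$. By Markov's inequality, $\norm{\vec e}_2\le n/(2C_1)$ with probability at least $1-C/n$. On this event $\norm{\vec v}_2^2/n\ge1/(4C_1^2)$ for all unit vectors $(\vec u,b)$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:degree}]
Let $Y=\sup_{\gamma\in\BB}\|\hat G(\gamma)-H(\gamma)(\gamma-\gamma_0)\|_2$. On the event of Lemma~\ref{lem:gram}, we have $c_HI\preceq H(\gamma)\preceq C_HI$ for all $\gamma\in\BB$, where $c_H,C_H$ are positive constants. Lemma~\ref{lem:iteration} then gives $\norm{\hat\gamma-\gamma_0}_2\le C(Y+1/n)$. Off this event the error is at most the diameter of $\BB$. Therefore
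\[
\E\norm{\hat\gamma-\gamma_0}_2\le C\,\E Y+C/n .
\]
Lemmas~\ref{lem:population} and~\ref{lem:sampling} bound $\E Y$, which proves \eqref{eq:main} and Theorem~\ref{thm:degree}. For $r=\lceil\ln n\rceil$, the first term of \eqref{eq:main} is at most $C/n$ and the second is at most $Cp^{-1}e^{K/\sqrt p}/\sqrt n$. This proves \eqref{eq:rootn}. The running time is computed in Section~\ref{sec:algorithm}.
\end{proof}

\section{Optimality of the Rates}
\label{sec:lower}

\subsection{The Minimax Error}

Let $R(n,p)=\inf_{\hat\gamma}\sup\E\norm{\hat\gamma-\gamma_0}_2$. The infimum is over all estimators, efficient or not, and the supremum is over all $(A,X,\gamma_0)$ as in Table~\ref{table:assumptions}. Define $R_D(n,p)$ in the same way, with $A$ restricted to degrees at most $D$. Throughout this section $n$ exceeds a large constant.

\begin{theorem}[General Networks]\label{thm:minimax}
Let $d\ge2$, $\kappa\le\min\{1/4,M^2/(8d)\}$ and $1/n\le p\le1$. Let $\ell\ge1$ be the largest integer with $(\ell^2/p)^\ell\le n$.
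\begin{enumerate}
\item If $\ell\ge p^{-1/2}$, then $\ c\,e^{c/\sqrt p}/\sqrt n\le R(n,p)\le C\,e^{C/\sqrt p}/\sqrt n$.
\item If $\ell<p^{-1/2}$, then $\ (c/\ell)^{2\ell}\le R(n,p)\le(C/\ell)^{2\ell}$.
\end{enumerate}
The estimator of Theorem~\ref{thm:main}, with a suitable $r$, attains both upper bounds.
\end{theorem}

\begin{corollary}\label{cor:rates}
In the same setting, if $p=(\ln n)^{-a}$ for a fixed $a\ge0$, then $R(n,p)=n^{-\min\{1/2,\,2/(a+2)\}+o(1)}$. For any sequence $p=p_n$, we have $R(n,p)\to0$ if and only if $\ln(1/p)=o(\ln n)$.
\end{corollary}

\begin{theorem}[Bounded Degree]\label{thm:minimaxD}
Let $d\ge1$, let $D\ge2$ be even, and let $\kappa\le\min\{1/(2D),M^2/(2d)\}$. For all $p\in(0,1]$, the error $R_D(n,p)$ is within constant factors of $\min\{1,(np^{D/2+2})^{-1/2}\}$.
\end{theorem}

The conditions on $\kappa$ only ensure that the instances below are admissible. For odd $D\ge3$ we obtain just the bounds implied by $R_{D-1}\le R_D\le R_{D+1}$.

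Both constructions use the following observation. Suppose that, under some joint law of edge signs and responses, the responses given the signs follow \eqref{eq:model}. Multiplying this law by a density that depends only on the signs changes the prior on $A$ and leaves the parameter unchanged.

\subsection{Hiding a Change in the Coefficients}

\begin{lemma}\label{lem:lower}
Let $d,\kappa$ be as in Theorem~\ref{thm:minimax}. There is a constant $c_0\in(0,1]$ such that, for every integer $s$ with $1\le s\le\min\{2/\sqrt p,\,n/8\}$,
\[
R(n,p)\ge c_0^s\min\Big\{s^{-2s},\ \frac{1}{\sqrt n\,(s\sqrt p)^s}\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{The instances.} Let $k=2s-1$, and let $e_1,\dots,e_d$ be the standard basis. A \emph{block} is a complete bipartite graph with $k$ left nodes of covariate $Me_1$ and $k$ right nodes of covariate $Me_2$. Its edges have weights $\sigma_{ij}/k$, with $\sigma_{ij}\in\{\pm1\}$. Take $\lfloor n/(4k)\rfloor\ge n/(8k)$ disjoint blocks. At least $n/2$ nodes remain. Match all but at most one of them by edges of weight $1$, and let their covariates cycle through $Me_2,\dots,Me_d$. For every choice of signs, $\norm A_\infty\le1$, $\norm A_F^2\ge n/4$ and $X^\top X/n\succeq\frac{M^2}{8d}I$.

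Fix $\beta=B/2$, $\theta_2=\Theta/2$ and $\theta_3=\dots=\theta_d=0$. We compare $\theta_1=0$ with $\theta_1=M^{-1}\operatorname{artanh}\varepsilon$, for a small $\varepsilon>0$. The law of the nodes outside the blocks does not depend on $\theta_1$. The signs of different blocks will be independent, so we consider one block.

\emph{The first prior.} Put $\mu=\tanh(M\Theta/2)$ and $\rho=\tanh(\beta/k)$. Then $\mu\rho\ge c_1/s$ for a constant $c_1\in(0,1]$. Define a law $\QQ_\varepsilon$ as follows. The left responses $u_i$ have mean $\varepsilon$, the right responses $v_j$ have mean $\mu$, and all are independent. Given them, the signs $\sigma_{ij}$ are independent with means $\rho u_iv_j$. The joint mass function is proportional to
\[
\exp\Big(\operatorname{artanh}(\varepsilon)\sum_iu_i+M\theta_2\sum_jv_j+\frac\beta k\sum_{i,j}\sigma_{ij}u_iv_j\Big).
\]
So, given $\sigma$, the responses follow \eqref{eq:model} with $\theta_1=M^{-1}\operatorname{artanh}\varepsilon$. Moreover,
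\[
L:=\frac{d\QQ_\varepsilon}{d\QQ_0}=\prod_i(1+\varepsilon u_i)=1+\sum_{\emptyset\ne T\subseteq[k]}\varepsilon^{|T|}u_T .
\]

\emph{The second prior.} We imitate $L$ by a function of the signs alone. All expectations below are under $\QQ_0$. For $T\ne\emptyset$, let $\mu_T=\mu$ if $|T|$ is odd and $\mu_T=1$ otherwise, and set
\[
V_{T,j}=\frac{\prod_{i\in T}\sigma_{ij}}{\rho^{|T|}\mu_T}.
\]
Given $u$, the $k$ \emph{columns} $(v_j,(\sigma_{ij})_i)$ are independent, and $\E[V_{T,j}\mid u]=u_T$. Let
\[
\Maj(t_1,\dots,t_k)=\sum_{b\in\{\pm1\}^k}\operatorname{sign}\Big(\sum_jb_j\Big)\prod_j\frac{1+b_jt_j}2
\]
be the multilinear extension of the majority function. It has two properties on all of $\mathbb R^k$.
\begin{itemize}
\item[(i)] If at least $s$ arguments equal the same sign $b$, then $\Maj=b$, whatever the other arguments are. Indeed, as a function of those arguments it is multilinear and equals $b$ on the cube.
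\item[(ii)] $|\Maj(t)|\le\prod_j\max\{1,|t_j|\}$, because $|1+t_j|+|1-t_j|=2\max\{1,|t_j|\}$.
\end{itemize}
Define
\[
f(\sigma)=1+\sum_{T\ne\emptyset}\varepsilon^{|T|}\,\Maj(V_{T,1},\dots,V_{T,k}),
\]
and assume that
\begin{equation}\label{eq:eps}
\varepsilon\le(\mu\rho)^k/(2k).
\end{equation}
Since $(1+x)^k-1\le2kx$ for $0\le kx\le1$, for each $0\le h\le k$ we have
\begin{equation}\label{eq:sumT}
\sum_{T\ne\emptyset}\varepsilon^{|T|}\big(\rho^{|T|}\mu_T\big)^{-h}\le\mu^{-h}\big((1+\varepsilon\rho^{-h})^k-1\big)\le2k\varepsilon(\mu\rho)^{-h}.
\end{equation}
Taking $h=k$ and using (ii) gives $|f-1|\le1$, so $f\ge0$. By multilinearity $\E[f\mid u]=L$, so $\E f=1$. Thus $f\cdot\QQ_0$ is a probability law, and under it the responses given $\sigma$ follow \eqref{eq:model} with $\theta_1=0$.

\emph{Comparing the data.} Condition on the sampled set, and let $O$ be the set of sampled right nodes of the block. Reveal all of $u$ and the columns indexed by $O$. This includes everything observed in the block. With respect to $\QQ_0$, the revealed variables have density $L$ under $\QQ_\varepsilon$. Under $f\cdot\QQ_0$ their density $f_O$ is the conditional expectation of $f$. By multilinearity, $f_O$ is obtained from $f$ by replacing $V_{T,j}$ with $u_T$ for each $j\notin O$.

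If $|O|<s$, at least $s$ arguments are replaced, and (i) gives $f_O=L$ exactly. Otherwise (ii) and \eqref{eq:sumT} give $|f_O-L|\le4k\varepsilon(\mu\rho)^{-|O|}$. Also $L\ge1-k\varepsilon\ge1/2$. We bound the divergence by $\E[(f_O-L)^2/L]$ and average over $O$. The KL divergence contributed by one block is then at most
\[
32k^2\varepsilon^2\sum_{h=s}^k\binom kh\Big(\frac{ps^2}{c_1^2}\Big)^h\le C^s\varepsilon^2(ps^2)^s,
\]
where we used $ps^2\le4$ and $k<2s$.

There are at most $n$ blocks. Take $\varepsilon=c^s\min\{s^{-2s},n^{-1/2}(s\sqrt p)^{-s}\}$ with $c$ small. Then \eqref{eq:eps} holds, both parameters lie in $\BB$, and the total divergence is at most $1/2$. Lemma~\ref{lem:lecam} gives $R(n,p)\ge\varepsilon/(4M)$.
\end{proof}

\subsection{Hiding a Change in the Interaction Strength}

\begin{lemma}\label{lem:lowerD}
In the setting of Theorem~\ref{thm:minimaxD}, $R_D(n,p)\ge c\min\{1,(np^{D/2+2})^{-1/2}\}$.
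\end{lemma}
\begin{proof}
\emph{The instances.} Let $s=D/2$. The free group on $s$ generators is residually finite, so it has a finite quotient in which no nontrivial reduced word of length at most $s+1$ is the identity. The Cayley graph of this quotient is simple, connected, vertex-transitive and $D$-regular, and has no cycle of length at most $s+1$. Its size depends only on $D$. Call a copy of it a block, and give its edges weights $\sigma_e/D$ with $\sigma_e\in\{\pm1\}$. Take as many disjoint blocks as fit, and leave the other nodes isolated. Let the covariates cycle through $Me_1,\dots,Me_d$, and let $\theta=0$. The conditions on $A$ and $X$ in Table~\ref{table:assumptions} hold for all signs.

\emph{The first prior.} On one block, define $\QQ_\rho$ as follows. The responses are uniform. Independently of them, the $\tau_e$ are independent signs of mean $\rho$, and $\sigma_{ij}=\tau_{ij}y_iy_j$. The joint mass function of $(\vec y,\sigma)$ is proportional to $\prod_{ij}(1+\rho\sigma_{ij}y_iy_j)$, with one factor per edge. So, given $\sigma$, the responses follow \eqref{eq:model} with $\beta=D\operatorname{artanh}\rho$. Fix $\rho=\tanh(B/(2D))$, and put $\rho'=(1-\varepsilon)\rho+\varepsilon/\rho$ for a small $\varepsilon>0$. The first prior is that of $\QQ_{\rho'}$.

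\emph{The second prior.} The even edge sets of the block form a group $\mathcal Z$ under symmetric difference. Each edge set $F$ defines a character $\chi_F(Z)=(-1)^{|F\cap Z|}$ of $\mathcal Z$. Suppose $F\ne F'$ have at most $s$ edges each and $\chi_F=\chi_{F'}$. By Lemma~\ref{lem:graph}, $F\triangle F'$ is a nonempty cut and has at least $2s$ edges. This forces $|F|=|F'|=s$. So we may consistently prescribe the Fourier coefficients of a function $\nu:\mathcal Z\to\mathbb R$ by
\[
\sum_{Z\in\mathcal Z}\nu(Z)\chi(Z)=
\begin{cases}
(1-2\varepsilon)^{|F|}&\text{if }\chi=\chi_F\text{ with }|F|\le s,\\
1&\text{for every other character }\chi.
\end{cases}
\]
By Fourier inversion, $\nu(Z)=\mathbf 1\{Z=\emptyset\}+O(\varepsilon)$. Let $E$ be a set of at most $s$ edges. The image of $\nu$ under $Z\mapsto Z\cap E$ is the law of a random subset that contains each edge of $E$ independently with probability $\varepsilon$, because the two have the same Fourier coefficients.

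Set $f(\sigma)=\sum_{Z\in\mathcal Z}\nu(Z)\rho^{-|Z|}\sigma_Z=1+O(\varepsilon)$. For even $Z$ the responses cancel, so $\sigma_Z=\tau_Z$. Hence, under $\QQ_\rho$ and for $|E|\le s$,
\begin{equation}\label{eq:match}
\E[f\mid\vec y,(\tau_e)_{e\in E}]=\sum_Z\nu(Z)\prod_{e\in Z\cap E}\frac{\tau_e}\rho=\prod_{e\in E}\Big(1-\varepsilon+\frac{\varepsilon\tau_e}\rho\Big).
\end{equation}
Taking $E=\emptyset$ gives $\E f=1$. So for small $\varepsilon$ the measure $f\cdot\QQ_\rho$ is a probability law, and its parameter is $\beta=B/2$.

\emph{Comparing the data.} Each factor on the right of \eqref{eq:match} is the likelihood ratio of a sign of mean $\rho'$ to a sign of mean $\rho$. If at most $s+1$ nodes of a block are sampled, they span a forest, which has at most $s$ edges. By \eqref{eq:match}, the data from that block then have the same law under $f\cdot\QQ_\rho$ and under $\QQ_{\rho'}$. More than $s+1$ nodes are sampled with probability at most $Cp^{s+2}$. In that case both laws have density $1+O(\varepsilon)$ with respect to $\QQ_\rho$, so their divergence is $O(\varepsilon^2)$.

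The total divergence is at most $Cn\varepsilon^2p^{s+2}$, and the two values of $\beta$ differ by at least $c\varepsilon$. Take $\varepsilon=c\min\{1,(np^{s+2})^{-1/2}\}$ and apply Lemma~\ref{lem:lecam}.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The minimum in Lemma~\ref{lem:lower} equals its second term when $s\le\ell$, and its first term when $s>\ell$. Since $\ell=O(\ln n)$, the condition $s\le n/8$ holds for all $s\le\ell+1$.

Suppose $\ell\ge p^{-1/2}$. The upper bound is \eqref{eq:rootn}. If $\sqrt p\le c_0/e$, take $s=\lfloor c_0/(e\sqrt p)\rfloor\in[1,\ell]$. Then
\[
R(n,p)\ge\frac1{\sqrt n}\Big(\frac{c_0}{s\sqrt p}\Big)^s\ge\frac{e^s}{\sqrt n}\ge\frac{e^{c/\sqrt p}}{\sqrt n}.
\]
Otherwise $p$ is bounded below by a constant, and $s=1$ gives $R(n,p)\ge c_0/\sqrt n$, which suffices.

Suppose $\ell<p^{-1/2}$. Taking $s=\ell+1\le2/\sqrt p$ gives $R(n,p)\ge c_0^{\ell+1}(\ell+1)^{-2\ell-2}\ge(c/\ell)^{2\ell}$. The upper bound is trivial for $\ell\le2$. For $\ell\ge3$, use \eqref{eq:main} with $r=\ell-2$. The first term is at most $(C/\ell)^{2\ell}$. For the second, note that $\sum_{j\le r}x^j/j!\le(ex/r)^r$ when $x\ge r$, and that $n^{-1/2}\le(\sqrt p/\ell)^\ell$. So the second term is at most
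\[
\frac Cp\Big(\frac{\sqrt p}\ell\Big)^\ell\Big(\frac{eK}{r\sqrt p}\Big)^{r}=C\ell^{-\ell}\Big(\frac{eK}{\ell-2}\Big)^{\ell-2}\le\Big(\frac C\ell\Big)^{2\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We always have $\ell=O(\ln n/\ln\ln n)$, so in the first case of Theorem~\ref{thm:minimax} we get $R(n,p)=n^{-1/2+o(1)}$. For $p=(\ln n)^{-a}$, we have $\ell\sim\ln n/((a+2)\ln\ln n)$. For large $n$, the first case applies if $a<2$. The second applies if $a\ge2$, and gives $\ln R(n,p)\sim-2\ell\ln\ell\sim-\frac2{a+2}\ln n$.

If $\ln(1/p)=o(\ln n)$, then $\ell\to\infty$ and $R(n,p)\to0$ in both cases. Otherwise $p\le n^{-\delta}$ along a subsequence, for some $\delta>0$. Along it $\ell\le1/\delta$, the second case eventually applies, and $R(n,p)$ stays bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimaxD}]
Combine Lemma~\ref{lem:lowerD} with Theorem~\ref{thm:degree} and the boundedness of $\BB$.
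\end{proof}

\section{Projected Iteration Analysis}
\label{sec:algorithm}

Let $\Pi$ be the Euclidean projection onto $\BB$, which clips each coordinate. Let $c_H\le C_H$ be the constants from the proof of Theorem~\ref{thm:main}.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm.} \emph{Input:} $n$, $p$, the sampled data, and a kernel.
\begin{enumerate}
\item For the Pad\'e kernel, compute $\hat M_{i,0},\dots,\hat M_{i,r+1}$ from \eqref{eq:gen} for each $i\in S$.
\item Set $\gamma^{(0)}=\vec 0$, $\eta=1/C_H$ and $N=\lceil(C_H/c_H)\ln n\rceil$.
\item For $t=0,\dots,N-1$, set $\gamma^{(t+1)}=\Pi\big(\gamma^{(t)}-\eta\,\hat G(\gamma^{(t)})\big)$.
\item Return $\hat\gamma=\gamma^{(N)}$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:iteration}
Suppose that for every $\gamma\in\BB$ there is a symmetric matrix $H(\gamma)$ with $c_HI\preceq H(\gamma)\preceq C_HI$ and $\|\hat G(\gamma)-H(\gamma)(\gamma-\gamma_0)\|_2\le Y$. Then $\norm{\hat\gamma-\gamma_0}_2\le\norm{\gamma_0}_2/n+Y/c_H$.
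\end{lemma}
\begin{proof}
The projection is nonexpansive and fixes $\gamma_0$, and $\norm{I-\eta H(\gamma)}_2\le1-\eta c_H$. Hence
\[
\|\gamma^{(t+1)}-\gamma_0\|_2\le(1-\eta c_H)\|\gamma^{(t)}-\gamma_0\|_2+\eta Y .
\]
Iterate this $N$ times and use $(1-\eta c_H)^N\le1/n$.
\end{proof}

Step 1 multiplies power series truncated at degree $r+1$, with one factor for each observed neighbor of $i$. This costs $O(r^2)$ operations per observed node and edge. By \eqref{eq:explicit}, each evaluation of $\hat G$ then costs $O((d+r)|S|)$. For the split kernel, only sets $U$ of observed neighbors contribute to \eqref{eq:G}, so each evaluation costs $O(d|S|)$ for fixed $D$.

\end{document}
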